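# Evaluating Threshold Policies When Ranks Are Only Approximately Invariant: Sharp Bounds on the Incentive-Response Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutoff rule decides who is treated, and it also changes how people behave. Imai, Nishida and Okamoto (2026) identify this incentive-response effect from randomized cutoffs when every individual has the same rank under both cutoffs. We extend their result to rank correlations of at least $1-\delta$. For bounded outcomes and a given modulus of continuity of the selection bias, we derive explicit bounds that need no mean-rank invariance, rank sufficiency, or support condition. The bounds equal the point-identification formula at $\delta=0$. They are exactly sharp for all small $\delta$, and for every $\delta$ with a binary outcome and a no-policy arm. Under a Lipschitz modulus their width is of order $\delta^{1/5}$. We also answer those authors' question about stochastic increasingness by finding the sharp bounds under rank sufficiency for every $\delta$. Their width is of order $\delta^{1/3}$, or $\delta^{2/3}$ under mean-rank invariance. All three leading constants are explicit.

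## 1 Introduction

Scholarships, admissions, and subsidies are often awarded to those whose score clears a cutoff. A regression discontinuity (RD) design measures the effect of receiving the award. Announcing the cutoff may also change effort, among winners and losers alike, and an evaluation of the policy has to count both effects.

Imai, Nishida and Okamoto (2026), henceforth INO, separate the two effects in experiments that randomize the cutoff. Their main result point identifies the *incentive-response effect* under rank invariance. They also bound it under three weaker conditions: mean-rank invariance, rank sufficiency, and a support condition.

Test scores are noisy, so rank invariance can hold only approximately. Neither result says what is learned from knowing that it nearly holds. The first requires it exactly, and the bounds in the second do not shrink as the rank correlation approaches one.

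This paper replaces rank invariance by a lower bound $1-\delta$ on the correlation between the two potential ranks. Our main result, Proposition 1, bounds the incentive-response effect without any of INO's three conditions. It uses instead a bounded outcome and a known modulus of continuity for the selection bias, a restriction that is automatic under rank invariance. INO's formula is the case $\delta=0$. Under a regularity condition on the observed distribution, the bounds are exactly sharp for all $\delta$ below a positive threshold. With a binary outcome and a no-policy arm they are sharp for every $\delta$. In the remaining cases we prove validity only.

Proposition 2 answers the question, raised in INO's Remark 6, of what stochastic increasingness identifies in this design. It gives sharp bounds under rank sufficiency, for every $\delta$ and with no support condition. Even without a correlation bound, adding stochastic increasingness to INO's conditions strictly tightens their bounds when the regression in a no-policy arm is strictly convex or concave.

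Together, the results measure what each assumption contributes. Let $m$ be the regression of the outcome on rank in the high-cutoff arm, and $\sigma^2$ the residual variance at the cutoff rank $u$. As $\delta\to0$, the largest possible error of the rank-invariance formula has the following leading term.

| Restriction added to the correlation bound | Largest error |
|---|---|
| Selection bias with Lipschitz constant $L$ at the cutoff | $(5L^3\sigma^2\delta/16)^{1/5}$ |
| Stochastic increasingness and rank sufficiency | $\frac12\lvert m'(u)\rvert\,\delta^{1/3}$ |
| The previous row and mean-rank invariance | $\frac14(31/40)^{1/3}\lvert m''(u)\rvert\,\delta^{2/3}$ |

**Plan of the Article.** Section 2 gives two examples that explain our choice of assumptions. Section 3 states the model and the results, Section 4 evaluates the bounds in simple designs, and Section 5 concludes. Appendix A contains the proofs.

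**Related Literature.** The design and the target parameter are INO's, and their two propositions are the closest results. Liao (2025) also lets the score respond to the cutoff, in a two-period design.

Departures from rank invariance have mostly been studied for the distribution of treatment effects. Heckman, Smith and Clements (1997) perturb perfect rank dependence, Fan and Park (2009) use a known dependence measure, and Masten and Poirier (2020) derive breakdown frontiers. Liang (2026) selects a single coupling through a rank-stickiness parameter. Frandsen and Lefgren (2021) obtain pointwise sharp bounds on a conditional distribution function under stochastic increasingness, and the band (3.5) below is theirs. We determine which entire distributions in that band are compatible with a given rank correlation. Yang and Zentefis (2024) study the extreme points of such bands.

Our target is also a principal-stratum effect with a continuous intermediate variable. In that literature, rank invariance is the equipercentile assumption of Efron and Feldman (1991), and rank sufficiency is a form of principal ignorability. Wu and Antonelli (2024) and Chen, Harhay and Li (2026) study violations of the latter. Tian et al. (2026) restrict the cross-world correlation of binary treatment statuses.

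The proof of Proposition 1 borrows three ideas. Moments over events are handled by Neyman–Pearson duality, as in the theory of lift zonoids (Koshevoy and Mosler, 1998). A coupling is built from nested level sets, as in Chiappori, McCann and Pass (2017). The smoothness class is of the kind used by Sacks and Ylvisaker (1978) and Armstrong and Kolesár (2018).

## 2 Motivating Examples

INO study a scholarship experiment in Malawi whose control arm has no award. Consider a stylized version with cutoff rank $u=1/2$. Let $S$ and $R$ be a student's ranks with and without the scholarship offer, and let $W$ indicate passing a later exam without the offer. The missing counterfactual is $\mathbb E[W\mid S=u]$. Rank invariance replaces it by $\mathbb E[W\mid R=u]$.

**Example 1 (Local sorting).** Let $W$ be a fair coin independent of $R$. Put $S=R$ when $|R-u|>\varepsilon$. Inside this window, draw $S$ uniformly from its middle half if $W=1$ and from the rest if $W=0$. Then $S$ is uniform, $\operatorname{Corr}(S,R)=1-8\varepsilon^3$, and $\mathbb E[R\mid S=u]=u$. Yet $\mathbb E[W\mid S=u]=1$, while $\mathbb E[W\mid R=u]=1/2$.

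**Example 2 (Distant exchanges).** Let $\mathbb E[W\mid R]=R^2$ and fix $a\in(0,1/2)$. Toss an independent fair coin. On heads, obtain $S$ from $R$ by translating the $\varepsilon$-neighborhoods of $u$ and $a$ onto each other. On tails, do the same with $u$ and $1-a$. INO's three conditions hold, and the rank correlation tends to one as $\varepsilon\to0$. The error of the rank-invariance formula is $(1/2-a)^2$, which for small $a$ is close to INO's bound of $1/4$.

A high rank correlation therefore needs a second restriction to be useful. A known modulus of continuity limits both constructions. Alternatively, rank sufficiency excludes the first and stochastic increasingness excludes the second.

## 3 Randomized Threshold Designs with Imperfect Rank Persistence

### 3.1 Setup

Individual $i$ is assigned a threshold $C_i\in\{l,h\}$, where $l<h\le\infty$ and both values have positive probability. Under threshold $c$, the score is $X_i(c)$ and the treatment is $D_i(c)=\mathbf 1\{X_i(c)\ge c\}$. Potential outcomes are $Y_i(c,x,d)$. We observe $C_i$, $X_i=X_i(C_i)$, and $Y_i=Y_i(C_i,X_i,D_i(C_i))$.

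Let $F_c$ be the distribution function of $X_i(c)$, and put $R_i^c=F_c(X_i(c))$ and $u_c=F_c(c)$. The following assumptions hold throughout.

**Assumption 3.1.** $C_i$ is independent of the potential scores and outcomes.

**Assumption 3.2.** For every $c$ and $d$:

(i) $X_i(c)$ is supported on a compact interval $\mathcal X$ and has a continuous positive density on its interior.

(ii) $\mathbb E[Y_i(c,X_i(c),d)\mid X_i(c)=x]$ is continuous on $\mathcal X$.

(iii) Outcomes lie in a known bounded interval, normalized to $[0,1]$.

**Assumption 3.3.** $0<u_l<u_h$.

Apart from boundedness, these are INO's conditions. A no-policy arm has $h=\infty$ and $u_h=1$.

### 3.2 Target Parameter

Abbreviate $S=R_i^l$, $R=R_i^h$, $W=Y_i(h,X_i(h),0)$, and $u=u_l$. Both ranks are uniform. The data reveal the law of $(R,W)$ on $\{R<u_h\}$. Write
$$m(r)=\mathbb E[W\mid R=r],\qquad M(s)=\mathbb E[W\mid S=s],\qquad B(s)=M(s)-m(s).$$
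We call $B$ the *selection bias*. The incentive-response effect at the cutoff is
$$\theta=\mathbb E[Y_i(l,X_i(l),0)-Y_i(h,X_i(h),0)\mid X_i(l)=l]=\mu-M(u),$$
where $\mu=\lim_{x\uparrow l}\mathbb E[Y_i\mid X_i=x,C_i=l]$ is identified. Hence
$$\theta=\theta^{\rm RI}-B(u),\qquad \theta^{\rm RI}:=\mu-m(u).$$

INO's Proposition 1 gives $\theta=\theta^{\rm RI}$ when $S=R$. Their Proposition 2 assumes continuity at $S=u$ and the following conditions:

- *Mean-rank invariance:* $\mathbb E[R\mid S=u]=u$.
- *Rank sufficiency:* $\mathbb E[W\mid S=u,R]=m(R)$.
- *Support:* $m$ is identified on a known closed interval containing the support of $R$ given $S=u$.

It concludes that $M(u)$ ranges between the convex and concave envelopes of $m$ on that interval, evaluated at $u$.

**Remark 1.** When $h=\infty$, the total effect at the cutoff is $\theta$ plus the identified RD effect, so our bounds carry over by translation. When $u_h<1$, the counterfactual mean at the upper cutoff is covered by taking $S=1-R_i^h$, $R=1-R_i^l$, and $W=Y_i(l,X_i(l),1)$.

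### 3.3 Identification under Approximate Rank Invariance

Fix $\delta\ge0$ and a continuous, strictly increasing function $\omega$ with $\omega(0)=0$.

**Assumption 3.4.**

(i) $\operatorname{Corr}(S,R)\ge1-\delta$.

(ii) For a version of $M$, $|B(s)-B(u)|\le\omega(|s-u|)$ for all $s\in[0,u_h]$.

The version in (ii) is continuous at $u$ and defines $M(u)$. Rank invariance gives $B\equiv0$, so it implies Assumption 3.4 for every $\delta$ and $\omega$. For $\delta>0$, rank changes may depend on the outcome, may have nonzero mean at the cutoff, and may cross the upper cutoff.

Our approach is to compute how much rank correlation must be given up to produce a bias $B(u)=b$. Since $\operatorname{Corr}(S,R)=12\,\mathbb E[SR]-3$, Fubini's theorem gives
$$1-\operatorname{Corr}(S,R)=6\int_0^1\big(2\,\mathbb E[R\,\mathbf 1\{S\le s\}]-s^2\big)\,ds.\tag{3.1}$$
The integrand is nonnegative, because $\{R\le s\}$ minimizes $\mathbb E[R\mathbf 1_E]$ among events $E$ of probability $s$. We bound it separately at each $s$.

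Let $W_\psi=W$ if $R<u_h$, and $W_\psi=\mathbf 1\{\psi>0\}$ otherwise. For $s\in[0,u_h]$ define the identified functions
$$N(s)=\int_0^s m(r)\,dr,\qquad \Phi(k,\psi)=\mathbb E[(k+\psi W_\psi-R)_+],$$
$$J(s,x)=2\sup_{k,\psi\in\mathbb R}\big\{ks+\psi(N(s)+x)-\Phi(k,\psi)\big\}-s^2.$$
For every event $E$ we have $\Phi(k,\psi)\ge\mathbb E[(k+\psi W-R)\mathbf 1_E]$. Take $E=\{S\le s\}$ and put $H(s)=\int_0^sB$, so that $\mathbb E[W\mathbf 1_E]=N(s)+H(s)$. This yields
$$2\,\mathbb E[R\,\mathbf 1\{S\le s\}]-s^2\ \ge\ J(s,H(s)).\tag{3.2}$$

It remains to find the cheapest $H$. If $B(u)=b>0$, then $B(s)$ lies in
$$I_b(s)=\big[b-\omega(|s-u|),\,b+\omega(|s-u|)\big]\cap\big[-m(s),\,1-m(s)\big].$$
Call $b$ *admissible* if $I_b(s)$ is nonempty for all $s\in[0,u_h]$. Put
$$\gamma_b(s)=\max\{b-\omega(|s-u|),\,-m(s)\},\qquad Z_b=\{z\in[0,u_h]:\omega(|z-u|)\le b\}.$$
Lemma A.2 shows that only the following one-parameter family needs to be considered:
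$$H_{b,z}(s)=\begin{cases}\big(\int_z^s\gamma_b\big)_+,&s\ge z,\\[2pt]-\big(\int_s^z\gamma_b\big)_+,&s<z,\end{cases}\qquad z\in Z_b.$$
For admissible $b>0$, define
$$\Lambda(b)=6\min_{z\in Z_b}\int_0^{u_h}J\big(s,H_{b,z}(s)\big)\,ds.\tag{3.3}$$
Set $\Lambda(b)=\infty$ for other $b>0$, and $\Lambda(0)=0$. For $b<0$, let $\Lambda(b)$ be the value at $-b$ of the same construction applied to $1-W$. Finally, let
$$\Theta(\delta)=\{\theta^{\rm RI}-b:\ \Lambda(b)\le\delta\}.\tag{3.4}$$

For sharpness we use a condition on the observed distribution. It allows discrete as well as continuous outcomes.

**Assumption 3.5.** For $r$ near $u$, the law of $W$ given $R=r$ has a density $f(r,w)$ with respect to a finite measure $\nu$ on $[0,1]$. The function $f$ is bounded and is continuous in $r$, and $\sigma^2:=\operatorname{Var}(W\mid R=u)>0$.

**Proposition 1.** *Under Assumptions 3.1–3.4:*

*(i) $\Theta(\delta)$ is a compact interval containing $\theta$, and $\Theta(0)=\{\theta^{\rm RI}\}$.*

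*(ii) If Assumption 3.5 holds, there is $\delta_0>0$, depending only on $\omega$ and the observed distribution, such that $\Theta(\delta)$ is the sharp identified set for every $\delta<\delta_0$.*

*(iii) If $h=\infty$ and the outcome is binary, $\Theta(\delta)$ is the sharp identified set for every $\delta$.*

**Remark 2.** The models that prove (ii) keep the law of $(R,W)$ unchanged. For $\delta<\delta_0$, even observing the untreated outcomes above the upper cutoff would therefore not shorten the interval.

**Remark 3.** The sign of $\theta$ equals that of $\theta^{\rm RI}$ whenever $\delta<\Lambda(\theta^{\rm RI})$. Where the bounds are sharp, $1-\Lambda(\theta^{\rm RI})$ is the breakdown value of the rank correlation, in the sense of Masten and Poirier (2020).

**Corollary 1.** *Let Assumption 3.5 hold and let $\omega(t)=Lt^\beta$ with $L,\beta>0$. As $\delta\to0$, the endpoints of the sharp identified set are*
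$$\theta^{\rm RI}\pm(1+o(1))\left[\frac{(\beta+3)(2\beta+3)}{8\beta^2}\Big(\frac L{\beta+1}\Big)^{3/\beta}\sigma^2\delta\right]^{\beta/(2\beta+3)}.$$
*For $\beta=1$ they are $\theta^{\rm RI}\pm(1+o(1))(5L^3\sigma^2\delta/16)^{1/5}$.*

The slope of $m$ does not appear in the leading term. The least favorable rank changes sort individuals by their outcome residuals, which produces bias even when $m$ is flat.

### 3.4 Identification under Stochastic Increasingness

We now drop Assumption 3.4(ii). Let $\mathsf C(s,r)=\mathbb P[S\le s,R\le r]$ be the copula of the ranks.

**Assumption 3.6.**

(i) $R$ is stochastically increasing in $S$; that is, $\mathsf C(\cdot,r)$ is concave for every $r$.

(ii) A version of the law of $R$ given $S=s$ is weakly continuous at $s=u$. Its value there is denoted by $G$.

(iii) At the points $(u,r)$ of the support of $(S,R)$, the function $\mathbb E[W\mid S=s,R=r]$ is continuous relative to that support and equals $m(r)$.

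**Assumption 3.7.** $\int r\,dG(r)=u$.

Parts (ii) and (iii) are INO's continuity and rank-sufficiency conditions, and they give $M(u)=\int m\,dG$. Assumption 3.7 is mean-rank invariance. Rank invariance implies all of these.

For a law $G$ on $[0,1]$ and $t\ge0$, put
$$g_+(t)=G\big((-\infty,u+t]\big),\quad g_-(t)=G\big([u-t,\infty)\big),\quad n_+=1-u,\quad n_-=u.$$
Let $\mathcal G$ be the set of laws satisfying
$$g_\pm(t)\ge t/n_\pm\qquad(0\le t\le n_\pm).\tag{3.5}$$
Equivalently, $G$ lies between the uniform laws on $[0,u]$ and $[u,1]$ in the stochastic order. The loss of rank correlation needed to produce $G$ turns out to be
$$\kappa(G)=12\sum_{\pm}\int_0^{n_\pm}\!\!\int_0^{n_\pm}\Big\{\sup_{0\le t\le y}\big(t-xg_\pm(t)\big)_+-(y-x)_+\Big\}\,dx\,dy.$$
Let $\mathcal G(\delta)=\{G\in\mathcal G:\kappa(G)\le\delta\}$. Let $\overline m$ and $\underline m$ equal $m$ on $[0,u_h]$, and equal $1$ and $0$, respectively, on $(u_h,1]$.

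**Proposition 2.** *Let $\delta>0$. Under Assumptions 3.1–3.3, 3.4(i), and 3.6, the sharp identified set for $\theta$ is an interval, not necessarily closed, with endpoints*
$$\mu-\sup_{G\in\mathcal G(\delta)}\int\overline m\,dG\qquad\text{and}\qquad\mu-\inf_{G\in\mathcal G(\delta)}\int\underline m\,dG.$$
*If Assumption 3.7 is added, the same holds with $G$ restricted to have mean $u$.*

These are convex programs, since $\kappa$ is convex. They have explicit solutions at both ends of the range of $\delta$. Stochastic increasingness implies nonnegative correlation, so $\delta=1$ imposes no further restriction.

**Corollary 2.** *Let $\delta=1$ and $V(p)=[up,\;u+(1-u)p]$. The supremum in Proposition 2 equals*
$$\int_0^1\sup_{r\in V(p)}\overline m(r)\,dp.$$
*Under Assumption 3.7 it equals*
$$\min_{\lambda\in\mathbb R}\int_0^1\sup_{r\in V(p)}\{\overline m(r)-\lambda(r-u)\}\,dp.\tag{3.6}$$
*The infimum is obtained by applying these formulas to $-\underline m$ and changing the sign. The endpoints are unchanged if $S$ is also required to be stochastically increasing in $R$, as in Frandsen and Lefgren (2021).*

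**Remark 4.** Let $h=\infty$, in which case Proposition 2 does not need bounded outcomes. For monotone $m$, the first formula follows directly from the Frandsen–Lefgren band. Replacing $V(p)$ by $[0,1]$ in (3.6) gives INO's concave envelope. If $m$ is strictly convex, only a law on $\{0,1\}$ attains that envelope. This law lies outside the weakly compact set $\mathcal G$, so (3.6) is strictly smaller. The strictly concave case is symmetric.

**Corollary 3.** *Let $\delta\to0$ in Proposition 2.*

*(i) If $m$ is differentiable at $u$, the endpoints are $\theta^{\rm RI}\pm\frac12|m'(u)|\delta^{1/3}+o(\delta^{1/3})$.*

*(ii) If Assumption 3.7 is added and $m$ is twice differentiable at $u$, they are*
$$\theta^{\rm RI}+o(\delta^{2/3})\qquad\text{and}\qquad\theta^{\rm RI}-\tfrac14(31/40)^{1/3}m''(u)\,\delta^{2/3}+o(\delta^{2/3}).$$

## 4 Numerical Illustration

We return to the setting of Section 2, with $h=\infty$, $u=1/2$, and a binary outcome. Table 1 reports exact population values, rounded to three decimals.

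**Table 1. Supremum of $\lvert\theta-\theta^{\rm RI}\rvert$**

| $m(r)$ | Assumptions besides 3.4(i) | $\delta=1$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|---|
| $1/2$ | 3.4(ii), $\omega(t)=t$ | 0.250 | 0.239 | 0.151 | 0.095 |
| $r$ | 3.6 | 0.250 | 0.108 | 0.050 | 0.023 |
| $r^2$ | 3.6, 3.7 | 0.146 | 0.021 | 0.005 | 0.001 |
| $r^2$ | INO's Proposition 2 | 0.250 | 0.250 | 0.250 | 0.250 |

The first row shows that point identification can be fragile. Without rank sufficiency, a rank correlation of $0.999$ still allows an error of 15 percentage points.

The last two rows differ only in stochastic increasingness. That assumption alone lowers the bound from $1/4$ to $7/48$. With a rank correlation of $0.99$, it lowers the bound more than tenfold.

## 5 Conclusion

Point identification of the incentive-response effect is the limit of a family of sharp bounds indexed by the rank correlation. The bounds converge slowly when rank changes can depend on outcomes, and much faster under rank sufficiency and stochastic increasingness. Two questions remain open: an explicit sharp set in Proposition 1 for general outcomes and large $\delta$, and statistical inference on the bounds.

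## Appendix A Proofs

The first lemma reduces sharpness to the construction of $(S,R,W)$. It adapts the last step in the proof of INO's Proposition 2.

**Lemma A.1.** *Let $(S,R,W)$ take values in $[0,1]^3$, with $S$ and $R$ uniform. Suppose that $(R,W)$ has the observed law on $\{R<u_h\}$ and that $\mathbb E[W\mid R=r]$ is continuous. Then some model satisfying Assumptions 3.1–3.3 generates the observed distribution and has $(R_i^l,R_i^h,Y_i(h,X_i(h),0))=(S,R,W)$.*

**Proof.** Put $X_i(l)=F_l^{-1}(S)$, $X_i(h)=F_h^{-1}(R)$, and $Y_{h,0}=W$. Given $(S,R,W)$, draw $Y_{l,d}$ from the true law of $Y_i(l,X_i(l),d)$ given $R_i^l=S$, for $d=0,1$. Draw $Y_{h,1}$ from the true law of $Y_i(h,X_i(h),1)$ given $R_i^h=R$. Set $Y_i(c,x,d)=Y_{c,d}$ for all $x$, and draw $C_i$ independently with its observed law. Each arm then has its observed distribution, and the regressions in Assumption 3.2(ii) are continuous. ∎

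**Lemma A.2.** *Let $b>0$ be admissible.*

*(a) For every $z\in Z_b$, $H_{b,z}$ is Lipschitz and $H_{b,z}'(s)\in I_b(s)$ almost everywhere.*

*(b) Let $H$ be Lipschitz on $[0,u_h]$ with $H'\ge\gamma_b$ almost everywhere. Then for some $z\in Z_b$, $H_{b,z}(s)$ lies between $0$ and $H(s)$ for all $s$.*

**Proof.** The set $Z_b$ is an interval. The function $\gamma_b$ is positive on its interior and nonpositive outside it.

(a) Almost everywhere, the derivative equals $\gamma_b(s)\in I_b(s)$ where $H_{b,z}\neq0$, and equals $0$ where $H_{b,z}=0$. The only zero of $H_{b,z}$ in $Z_b$ is $z$, and $0\in I_b(s)$ for $s\notin Z_b$.

(b) Suppose $H(z)=0$ for some $z\in Z_b$. Then $H(s)\ge\int_z^s\gamma_b$ for $s\ge z$, and $H(s)\le-\int_s^z\gamma_b$ for $s<z$, which proves the claim. If $H>0$ on $Z_b$, take $z=\min Z_b$. The first inequality still holds, and $H_{b,z}=0$ to the left of $z$. If $H<0$ on $Z_b$, take $z=\max Z_b$ and argue symmetrically. ∎

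**Proof of Proposition 1.** The bias $b=0$ is attained by $S=R$. By the symmetry $W\mapsto1-W$, it suffices to consider $b>0$.

*Part (i).* As a supremum of continuous functions that are affine in $x$, $J$ is lower semicontinuous and is convex in $x$. Taking $E=\{R\le s\}$ in the inequality before (3.2) gives $J(s,0)\le0$.

Next consider
$$(s+\psi W_\psi-R)_+-(s-R)_+-\psi W_\psi\mathbf 1\{R\le s\}.$$
This vanishes for $R$ on one side of $s$ and is at most $(|\psi|-|R-s|)_+$ on the other. Hence $\Phi(s,\psi)\le s^2/2+\psi N(s)+\psi^2/2$. Choosing $(k,\psi)=(s,x)$ gives $J(s,x)\ge x^2$. In particular $J(s,0)=0$, and convexity gives
$$0\le J(s,\alpha x)\le\alpha J(s,x)\qquad(0<\alpha\le1).\tag{A.1}$$

If a model has $B(u)=b$, then $b$ is admissible and $H'=B\ge\gamma_b$ almost everywhere. Equations (3.1), (3.2), and (A.1), with Lemma A.2(b), give $\Lambda(b)\le1-\operatorname{Corr}(S,R)\le\delta$. Thus $\theta\in\Theta(\delta)$.

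The map $(b,z)\mapsto H_{b,z}(s)$ is continuous, so the integral in (3.3) is lower semicontinuous in $(b,z)$ by Fatou's lemma. Admissibility and $z\in Z_b$ are closed conditions, and admissibility implies $b\le1$. The minimum is therefore attained, and $\Lambda$ is lower semicontinuous.

For $0<\alpha<1$ we have $\alpha I_b(s)\subset I_{\alpha b}(s)$. Applying Lemma A.2(b) at level $\alpha b$ to $\alpha H_{b,z}$, and then (A.1), gives $\Lambda(\alpha b)\le\alpha\Lambda(b)$. Hence $\Lambda$ is nondecreasing on $[0,\infty)$, and $\Theta(\delta)$ is a compact interval. Finally, $J\ge x^2$ implies $\Lambda(b)>0$, so $\Theta(0)=\{\theta^{\rm RI}\}$.

*Part (ii), Step 1: the events that attain (3.2).* For $(k,\psi)$ near $(u,0)$, all the numbers $k+\psi w$ with $w\in[0,1]$ are near $u$ and below $u_h$. There $\Phi(k,\psi)=\mathbb E[(k+\psi W-R)_+]$. By Assumption 3.5 and bounded convergence, $\Phi$ is twice continuously differentiable there, with
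$$\nabla\Phi=\big(\mathbb P[R\le k+\psi W],\ \mathbb E[W\mathbf 1\{R\le k+\psi W\}]\big),$$
$$\nabla^2\Phi=\int\begin{pmatrix}1&w\\w&w^2\end{pmatrix}f(k+\psi w,w)\,\nu(dw).$$
The Hessian at $(u,0)$ has determinant $\sigma^2>0$. The inverse function theorem gives $C^1$ functions $k(s,x)$ and $\psi(s,x)$, defined near $(u,0)$, that solve $\nabla\Phi=(s,N(s)+x)$. They satisfy $k(s,0)=s$, $\psi(s,0)=0$, and $\partial_x\psi(u,0)=\sigma^{-2}$.

Put $\varphi(s,x,w)=k(s,x)+\psi(s,x)w$ and $E_{s,x}=\{R\le\varphi(s,x,W)\}$. The function $\Phi$ is convex on $\mathbb R^2$, so this solution attains the supremum that defines $J$. Therefore
$$\mathbb P[E_{s,x}]=s,\qquad\mathbb E[W\mathbf 1_{E_{s,x}}]=N(s)+x,\qquad2\,\mathbb E[R\mathbf 1_{E_{s,x}}]-s^2=J(s,x).\tag{A.2}$$
Moreover $\partial_xJ=2\psi(s,x)$, so
$$J(s,x)=(\sigma^{-2}+o(1))\,x^2\qquad\text{as }(s,x)\to(u,0).\tag{A.3}$$

*Step 2: these events are nested along $H_{b,z}$.* We have $\partial_s\varphi(s,0,w)=1$, and $0<m(u)<1$ because $\sigma^2>0$. We can thus choose $K$, and then a small $t>0$ with $[u-t,u+t]\subset(0,u_h)$, such that
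$$\partial_s\varphi\ge\tfrac34,\qquad|\partial_x\varphi|\le K,\qquad K\omega(t)\le\tfrac14,\qquad\omega(t)<m(s)$$
whenever $|s-u|\le t$, $|x|\le t$, and $w\in[0,1]$.

Choose $b_0>0$ smaller than each of the positive numbers
$$t,\qquad\omega(t/2),\qquad\int_{t/2}^t\omega,\qquad\min_{s\in[0,u_h]}\{1-m(s)+\omega(|s-u|)\}.$$
Let $0<b\le b_0$, $z\in Z_b$, and $H=H_{b,z}$. Then $b$ is admissible, $|z-u|\le t/2$, and $\gamma_b(s)=b-\omega(|s-u|)$ for $|s-u|\le t$. For $s\ge u+t$,
$$\int_z^s\gamma_b\le b-\int_{t/2}^t\omega<0,$$
and the same holds on the left. Thus $H(s)=0$ for $|s-u|\ge t$. Also $|H|\le b\le t$, and $|H'|\le\omega(t)$ almost everywhere.

Define $T_w(s)=\varphi(s,H(s),w)$ for $|s-u|\le t$, and $T_w(s)=s$ otherwise. This function is Lipschitz, with derivative at least $\frac34-K\omega(t)\ge\frac12$ almost everywhere. It is therefore an increasing homeomorphism of $[0,1]$.

*Step 3: the coupling.* Let $z$ attain the minimum in (3.3). Take $(R,W)$ with its true law, and set $S=T_W^{-1}(R)$. The event $\{S\le s\}$ equals $E_{s,H(s)}$ for $|s-u|\le t$, and equals $\{R\le s\}$ otherwise.

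By the first identity in (A.2), $S$ is uniform. By the second, $B=H'$ almost everywhere on $[0,u_h]$. Lemma A.2(a) then gives a version with $B(s)\in I_b(s)$ for all such $s$, so Assumption 3.4(ii) holds with $B(u)=b$. By the third identity and (3.1), $1-\operatorname{Corr}(S,R)=\Lambda(b)$. Lemma A.1 completes the model.

Decrease $b_0$ so that the construction also works for $1-W$, and put $\delta_0=\min\{\Lambda(b_0),\Lambda(-b_0)\}>0$. If $\Lambda(b)\le\delta<\delta_0$, then $|b|<b_0$ by monotonicity. Every point of $\Theta(\delta)$ is therefore attained.

*Part (iii).* Let $\Lambda(b)\le\delta$, and let $H=H_{b,z}$ attain (3.3). We have $\Phi(-|\psi|,\psi)=0$ and $\Phi(1+|\psi|,\psi)=\frac12+|\psi|+\psi N(1)$. Letting $\psi\to\pm\infty$ shows that $J(s,x)<\infty$ requires
$$|N(s)+x|\le s\qquad\text{and}\qquad|N(1)-N(s)-x|\le1-s.$$
Since $H$ is continuous and the integral in (3.3) is finite, $H(0)=H(1)=0$. By Lemma A.2(a), $M=m+H'$ has a version with values in $[0,1]$ that satisfies Assumption 3.4(ii) with $B(u)=b$. Moreover $\int_0^1M=\int_0^1m$.

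Draw $S$ uniformly, and draw $W$ given $S$ as Bernoulli with mean $M(S)$. Then $W$ has its observed law. Within each group $W=w$, let $R$ be the increasing rearrangement of $S$ onto the observed law of $R$ given $W=w$. Both conditional laws are atomless. Hence $(R,W)$ has the observed law, and for each $s$ there are $k_0,k_1$ with $\{S\le s\}=\{R\le k_W\}$ almost surely.

Because $W$ is binary, $k_W=k+\psi W$ with $k=k_0$ and $\psi=k_1-k_0$. For this pair, $\Phi(k,\psi)=\mathbb E[(k+\psi W-R)\mathbf 1\{S\le s\}]$, so (3.2) is an equality. Thus $1-\operatorname{Corr}(S,R)=\Lambda(b)$, and Lemma A.1 applies. ∎

**Proof of Corollary 1.** In Step 2, $t$ can be arbitrarily small. As $b\downarrow0$, the supports of the $H_{b,z}$ thus shrink to $u$, uniformly in $z$. By (A.3),
$$\Lambda(b)=(6\sigma^{-2}+o(1))\min_z\int H_{b,z}^2.$$
On $[u-t,u+t]$, $\gamma_b$ is symmetric about $u$. The function $\{H_{b,z}(s)-H_{b,z}(2u-s)\}/2$ vanishes at $u$ and has derivative at least $\gamma_b$, so it dominates $H_{b,u}$ in absolute value. Its $L^2$ norm is at most that of $H_{b,z}$. Hence $z=u$ is a minimizer.

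With $a=((\beta+1)b/L)^{1/\beta}$,
$$\int H_{b,u}^2=2b^2a^3\int_0^1(x-x^{\beta+1})^2dx=\frac{4\beta^2b^2a^3}{3(\beta+3)(2\beta+3)}.$$
The outcome $1-W$ has the same $\sigma^2$. Inverting the resulting equivalent of the monotone function $\Lambda$ on each side of zero proves the claim. ∎

**Proof of Proposition 2.** Let $\mathcal A(\delta)$ be the set of laws $G$ produced by copulas that satisfy Assumptions 3.4(i) and 3.6(i)–(ii). It is convex, since copulas can be mixed. We show that it is a weakly dense subset of $\mathcal G(\delta)$. For $(g,n)=(g_\pm,n_\pm)$ and $x,y\in[0,n]$, write
$$\Gamma(x,y)=\sup_{0\le t\le y}(t-xg(t))_+,\qquad A(x,y)=y-\Gamma(x,y).$$

*Step 1: inclusion.* If $r$ is not an atom of $G$, weak continuity shows that $\mathsf C(\cdot,r)$ has derivative $G([0,r])$ at $u$. Concavity and $\mathsf C(u,r)\le u$ then give
$$\mathsf C(u+x,u+t)\le u+xg_+(t).$$
This extends to every $t<n_+$ by right continuity, and it is trivial at $t=n_+$. Taking $x=n_+$ yields (3.5) for $g_+$.

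A copula is 1-Lipschitz in $r$ and is at most $r$. Hence $\mathsf C(u+x,u+y)\le u+A(x,y)$, or equivalently
$$\min\{u+x,u+y\}-\mathsf C(u+x,u+y)\ge\Gamma(x,y)-(y-x)_+.$$
The same argument for $(1-S,1-R)$ covers $g_-$ and the square $[0,u]^2$. Now
$$1-\operatorname{Corr}(S,R)=12\iint\big(\min\{s,r\}-\mathsf C(s,r)\big)\,ds\,dr,\tag{A.4}$$
and the integrand is nonnegative. Therefore $\kappa(G)\le\delta$.

*Step 2: an extremal copula.* Fix $G\in\mathcal G(\delta)$. Clearly $A(0,y)=A(x,0)=0$. From (3.5) and $g(n)=1$ we get $A(n,y)=y$ and $A(x,n)=x$. For $y<y'$,
$$\Gamma(x,y')-\Gamma(x,y)=\Big(\sup_{y<t\le y'}\{t-x(g(t)-g(y))\}-\{\Gamma(x,y)+xg(y)\}\Big)_+.$$
Since $g$ is nondecreasing, the supremum is nonincreasing in $x$ and the subtracted term is nondecreasing in $x$. Thus $A$ has nonnegative rectangle increments. It is the distribution function of a measure on $[0,n]^2$ with Lebesgue marginals.

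The function $A$ is concave in $x$, being an infimum of affine functions. Letting $t\uparrow y$ also gives $A(x,y)\le xg(y-)$ for $y>0$.

Place the two measures on $[u,1]^2$ and $[0,u]^2$ through $(s,r)=(u\pm x,u\pm y)$. This defines a copula $\mathsf C_G$, whose correlation is $1-\kappa(G)$ by (A.4).

For $r\ge u$, the left slope of $\mathsf C_G(\cdot,r)$ at $u$ is $1$, and the right slope is at most $G([0,r])$. For $r<u$, the right slope is $0$, and the left slope is at least $1-g_-((u-r)-)=G([0,r])$. Hence $\mathsf C_G(\cdot,r)$ is concave and has $G([0,r])$ as a supergradient at $u$.

*Step 3: continuity at $u$.* Define $(S_\varepsilon,\tilde R)$ as follows. With probability $1-\varepsilon$, draw $(S,\tilde R)$ from $\mathsf C_G$ and set $S_\varepsilon=(1-\varepsilon)S+\varepsilon\mathbf 1\{S>u\}$. Otherwise, draw $\tilde R$ from $G$ and, independently, draw $S_\varepsilon$ uniformly on $[(1-\varepsilon)u,(1-\varepsilon)u+\varepsilon]$. Then $S_\varepsilon$ is uniform, and the supergradient property makes $\mathbb P[S_\varepsilon\le s,\tilde R\le r]$ concave in $s$.

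The distribution function of $\tilde R$ is $F(r)=(1-\varepsilon)r+\varepsilon G([0,r])$. With an independent uniform $U$, put
$$R_\varepsilon=(1-U)F(\tilde R-)+UF(\tilde R).$$
Then $R_\varepsilon$ is uniform and $|R_\varepsilon-\tilde R|\le\varepsilon$. For fixed $v$, $\mathbb P[S_\varepsilon\le s,R_\varepsilon\le v]$ is a fixed convex combination of $\mathbb P[S_\varepsilon\le s,\tilde R<r]$ and $\mathbb P[S_\varepsilon\le s,\tilde R\le r]$, where $r=F^{-1}(v)$. It is therefore concave in $s$.

The law of $R_\varepsilon$ given $S_\varepsilon=s$ is constant near $u$ and tends weakly to $G$ as $\varepsilon\to0$. The correlation tends to $1-\kappa(G)\ge1-\delta$. Since $\delta>0$, mixing in the copula of $S=R$ with vanishing weight restores Assumption 3.4(i). This proves density.

Suppose also that $G$ has mean $u$. Consider the copula under which $S$ and $R$ are independent within $[u-a,u+2a]$ and equal elsewhere, and its analogue for $[u-2a,u+a]$. Both have correlation $1-27a^3$, so their conditional laws belong to $\mathcal A(\delta)$ for small fixed $a$. Those laws have means $u\pm a/2$. Mixing in one of them with vanishing weight makes the mean of the approximating law exactly $u$.

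*Step 4: outcomes.* Let $\tilde m:[0,1]\to[0,1]$ be continuous and agree with $m$ on $[0,u_h]$. Given $(S,R)$, draw $W$ from the observed law given $R$ if $R<u_h$, and as Bernoulli with mean $\tilde m(R)$ otherwise. Then Assumption 3.6(iii) holds.

By Lemma A.1, the possible values of $M(u)$ are exactly the integrals $\int\tilde m\,dG$ with $G\in\mathcal A(\delta)$. They form an interval, because $\tilde m$ and $G$ range over convex sets. For fixed $\tilde m$, density allows $\mathcal A(\delta)$ to be replaced by $\mathcal G(\delta)$ in the supremum and the infimum. Letting $\tilde m\uparrow\overline m$ and $\tilde m\downarrow\underline m$ gives the stated endpoints. The argument is the same under the mean restriction. ∎

**Proof of Corollary 2.** Concavity gives $\mathsf C_G(s,r)\ge sr$, so $\kappa\le1$ and $\mathcal G(1)=\mathcal G$. The $p$-quantile of any $G\in\mathcal G$ lies in $V(p)$. Conversely, any measurable selection from $V(p)$, evaluated at a uniform $p$, has its law in $\mathcal G$. For continuous $\phi$, selecting the smallest maximizer gives
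$$\sup_{G\in\mathcal G}\int\phi\,dG=\int_0^1\sup_{V(p)}\phi\,dp.$$
Monotone convergence extends this to $\phi(r)=\overline m(r)-\lambda(r-u)$. The case $\lambda=0$ is the first formula.

The pairs $(\int(r-u)\,dG,\int\overline m\,dG)$ form a bounded convex set. Its first coordinate ranges over $[-u/2,(1-u)/2]$, which contains $0$ in its interior. A line supporting its upper boundary at $0$ gives (3.6).

For the last claim, we approximate any $G\in\mathcal G$ using copulas that are concave in each argument. Write $G(r)$ for its distribution function and put $c(r)=\min\{u,r\}$. Then (3.5) reads
$$c(r)\ge uG(r),\qquad c(r)\ge r-(1-u)G(r).\tag{A.5}$$
Replace $c$ and $G$ by their Bernstein polynomials of a common high degree. This preserves (A.5), the endpoint values, the monotonicity of $G$, the concavity of $c$, and $0\le c'\le1$.

Next mix $(c,G)$, with small weight, with the pair $\big(ur+\tfrac12u(1-u)r(1-r),\ r\big)$, which also satisfies (A.5). The resulting polynomials satisfy (A.5), $c''<0$, and $0<c'<1$ on $[0,1]$. The new $G$ is as close to the original as desired in the weak topology.

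Let $\mathsf C(\cdot,r)$ interpolate linearly the values
$$0,\qquad c(r)-\varepsilon G(r),\qquad c(r)+\varepsilon G(r),\qquad r$$
at $s=0,\ u-\varepsilon,\ u+\varepsilon,\ 1$. For small $\varepsilon$, these four functions are concave in $r$ and their successive differences are nondecreasing. So $\mathsf C$ is a copula that is concave in $r$. Its concavity in $s$ is exactly (A.5), and its conditional law near $u$ is $G$.

The copulas used to correct the mean in Step 3 are also concave in each argument. Step 4 now applies unchanged. ∎

**Proof of Corollary 3.** Let $\xi=r-u$, where $r$ has law $G\in\mathcal G(\delta)$. Then $\mathbb P[\pm\xi>y]=1-g_\pm(y)$ for $y\ge0$. Taking $t=y$ in the definition of $\kappa$ and integrating over $x$ gives
$$\kappa(G)\ge6\sum_\pm\int_0^\infty y^2\Big(\frac1{g_\pm(y)}-1\Big)dy.\tag{A.6}$$
Equality holds if both functions $y/g_\pm(y)$ are nondecreasing, because the supremum is then attained at $t=y$. In particular, (A.6) implies $\mathbb E|\xi|^3\le\delta/2$.

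(i) Put $a=\delta^{1/3}$. For $v\in(0,1]$ and $y\ge0$,
$$1-v\le(1-y/a)_+^2+a^{-2}y^2(1/v-1).$$
This is the arithmetic–geometric mean inequality when $y\le a$, and it is immediate when $y>a$. Setting $v=g_\pm(y)$ and integrating gives
$$\mathbb E(\pm\xi)_+\le a/3+\delta/(6a^2)=a/2.$$
If $a\le\min\{u,1-u\}$, the uniform laws on $[u,u+a]$ and $[u-a,u]$ lie in $\mathcal G$, have $\kappa=\delta$, and have $\mathbb E\xi=\pm a/2$.

For every $\eta>0$ there is $K_\eta$ such that
$$|\overline m(u+\xi)-m(u)-m'(u)\xi|\le\eta|\xi|+K_\eta|\xi|^3,$$
and likewise for $\underline m$. The expected remainder is thus $o(\delta^{1/3})$, uniformly over $\mathcal G(\delta)$. This proves (i).

(ii) Let $g=(g_++g_-)/2$. Then $g\ge1/2$ and $\mathbb E\xi^2=4\int_0^\infty y(1-g)\,dy$. By (A.6) and convexity, $12\int_0^\infty y^2(1/g-1)\,dy\le\delta$.

Put $a=(40\delta/31)^{1/3}$. Over $v\in[1/2,1]$, the concave function $y(1-v)-a^{-1}y^2(1/v-1)$ is maximized at
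$$g^*(y)=\min\big\{1,\max\{1/2,\sqrt{y/a}\}\big\}.$$
Direct integration gives
$$12\int_0^\infty y^2(1/g^*-1)\,dy=\frac{31a^3}{40}=\delta,\qquad4\int_0^\infty y(1-g^*)\,dy=\frac{31a^2}{80}.$$
Integrating the pointwise comparison of $g$ with $g^*$ therefore yields
$$\mathbb E\xi^2\le\frac{31a^2}{80}=\tfrac12(31/40)^{1/3}\delta^{2/3}.$$

Since $g^*(0)=1/2$, there is a law symmetric about $u$ with $g_\pm=g^*$. If $a\le\min\{u,1-u\}$, it satisfies (3.5) and gives equality in (A.6), so it attains the bound. The point mass at $u$ has $\mathbb E\xi^2=0$.

Under Assumption 3.7 the linear Taylor term has mean zero. The remainder after the quadratic term is at most $\eta\xi^2+K_\eta|\xi|^3$, so its mean is uniformly $o(\delta^{2/3})$. This proves (ii). ∎

**Derivation of Table 1.** In the first row, $\Phi(k,\psi)\le\{k^2+(k+\psi)^2\}/4$, and the two sides have the same value and gradient when $k,k+\psi\in[0,1]$. Hence $J(s,x)\ge4x^2$, with equality when $2|x|\le\min\{s,1-s\}$.

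The symmetrization in the proof of Corollary 1 applies on all of $[0,1]$ and gives $\Lambda(b)=64|b|^5/5$ for $|b|\le1/4$. Larger biases are excluded by $\int_0^1B=0$. The entry is therefore $\min\{1/4,(5\delta/64)^{1/5}\}$.

In the second and third rows, the first entry follows from Corollary 2, with $\lambda=1$ in (3.6) for the third row. The other entries follow from the proof of Corollary 3, in which the Taylor remainders now vanish. The last row follows from Example 2 and INO's Proposition 2.
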